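# When Is a Three-Region Liver Acceptance Policy Guaranteed? An Exact Condition for Classes of Offer Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient with a living donor and a place on the waiting list may use her donor, accept a cadaveric liver, or wait. Alagoz, Maillart, Schaefer, and Roberts gave four conditions that together suffice for an at-most-three-region (AM3R) policy to be optimal. We replace them with an exact criterion. Fix the health dynamics, the discount factor, the waiting rewards, the offer frequencies, and the living-donor reward up to scale. Consider all instances in which cadaveric rewards fall, and offer quality rises, by at most prescribed compatible factors between adjacent health states. We give a necessary and sufficient condition for every such instance to have an optimal AM3R policy. With \(H\) health states, it can be checked by \(O(H^2)\) linear programs. It strictly contains the earlier theorem, does not assume an increasing failure rate, and allows sicker patients to receive offers much more often. We also derive explicit sufficient inequalities and, for birth–death health dynamics under regularity assumptions, an explicit form of the exact condition.

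*Key words:* Markov decision processes; optimal stopping; control-limit policy; organ transplantation; linear programming

## 1. Introduction

A candidate for liver transplantation may have two sources of organs. A living donor is available at any time, but the operation puts the donor at risk. Cadaveric offers arrive at random, vary in quality, and are allocated with priority to the sickest candidates.

Alagoz et al. (2007a), henceforth AMSR, model this choice as a Markov decision process (MDP) that combines their living-donor and cadaveric models (Alagoz et al. 2004, 2007b). Their main result, Theorem 3, gives sufficient conditions for an optimal policy of AM3R form. All 240 of their clinical instances had such a policy, although they report that the conditions were not strictly satisfied.

Two of these conditions are especially restrictive. One lets offer probabilities rise with sickness only as fast as posttransplant rewards fall, which leaves almost no room for medical priority. The other bounds the relative loss of posttransplant reward between adjacent states by a difference of one-period death probabilities. That bound tends to zero with the period length.

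Later studies change the decision criterion to allow ambiguous transition probabilities (Kaufman et al. 2017) or risk sensitivity (Batun et al. 2018). General methods for establishing threshold policies are given by Oh and Özer (2016) and Krishnamurthy (2022). The latter weakens supermodularity by using the interval dominance order of Quah and Strulovici (2009), but retains stochastically monotone transitions.

The closest study after AMSR is Ren et al. (2022), which adds incompatibility and graft failure to a kidney acceptance model. Its health-threshold result, Theorem 5, keeps versions of all four AMSR conditions. The authors point out that their assumption on offers does not describe liver allocation. We know of no earlier necessary and sufficient condition for guaranteeing the AM3R structure.

This paper keeps the risk-neutral criterion of AMSR and makes three contributions.

1. Theorem 1 determines exactly when the AM3R structure holds throughout a class of instances. The class is specified by bounds on how rewards and offer quality change with health. When the condition fails, the proof constructs a counterexample in the class.
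2. Theorem 2 gives explicit sufficient inequalities when the living-donor reward obeys the same loss bound as the cadaveric rewards. These recover the AMSR theorem. They also cover instances that violate all four AMSR conditions, with priority for the sickest and arbitrarily short periods.
3. Theorem 3 treats birth–death health dynamics when no cadaveric reward falls proportionally faster than the living-donor reward. Under regularity assumptions, the exact condition reduces to monotonicity of the solutions of \(H-1\) tridiagonal systems.

Necessity always refers to the guarantee for a whole class. An individual instance can have an optimal AM3R policy even when its class does not have this property.

Section 2 formulates the model, §3 states the results, §4 gives examples, and §5 concludes. Proofs are in the appendix.

## 2. Model Formulation

Vector inequalities, maxima, and ratios are taken componentwise. We use the following notation.

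- \(h\in\{1,\dots,H\}\), \(H\ge2\): health state, with larger values meaning worse health. Death is absorbing and has value zero.
- \(P(h,k)\): probability of moving from living state \(h\) to living state \(k\) while waiting. Put \(F_h(j)=\sum_{k\le j}P(h,k)\). The death probability is \(d_h=1-F_h(H)\).
- \(\lambda\in[0,1]\): discount factor. We assume that \(\lambda P\) has spectral radius below one, since otherwise waiting earns infinite reward from some state.
- \(w(h)>0\): reward for waiting one period.
- \(sv(h)\): living-donor reward net of disutility. Here \(v>0\) is its profile across states and \(s>0\) is its scale. Put \(\gamma_h=v(h+1)/v(h)\).
- \(r(h,l)>0\): reward from a cadaveric liver of type \(l\in\{1,\dots,L\}\), nonincreasing in \(l\). Type \(L+1\) means no offer, and \(r(h,L+1)=0\).
- \(p(h,k)\in[0,1]\): probability that an offer opportunity accompanies a move from \(h\) to \(k\). Without an opportunity the type is \(L+1\).
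- \(Q(l\mid k)\), \(l=1,\dots,L+1\): distribution of the type at an opportunity in current state \(k\).

The AMSR model is the case \(p\equiv1\), with \(Q\) their offer matrix. Their verbal definition of that matrix could also be read as conditioning on the previous health state. Example 3 shows that their theorem is false under that reading, so we use the current state, as Ren et al. (2022) do. The frequency \(p\) may depend on either state.

Define
\[
A(h,k)=\lambda P(h,k)p(h,k),\qquad N=\lambda P-A,\qquad
\Phi_h(x)=\sum_{l=1}^{L+1}Q(l\mid h)\max\{r(h,l),x\},
\]
and write \(\Phi(B)\) for the vector with entries \(\Phi_h(B(h))\). Let \(C(h)\) be the value of waiting and \(B(h)\) the optimal value when no offer is present. The optimality equations (Puterman 1994) are
\[
V(h,l)=\max\{r(h,l),\,sv(h),\,C(h)\},\tag{1}
\]
\[
B=\max\{sv,C\},\qquad C=w+A\Phi(B)+NB.\tag{2}
\]
A policy is called optimal if it is optimal from every initial state.

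## 3. Structural Properties

**Definition 1 (AMSR).** A policy is AM3R if it has two properties.

- For each \(l\), the health states in which it waits form a possibly empty initial segment \(\{1,\dots,j(l)\}\).
- For each \(h\), the cadaveric types it accepts form an initial segment, and it takes one common action, waiting or using the living donor, for all other types.

AMSR prove that an optimal AM3R policy exists if \(p\equiv1\), all rewards are nonincreasing in \(h\), and the following hold for every \(h<H\).

- **(C1)** \(F_{h+1}(j)\le F_h(j)\) for all \(j\). This is the increasing failure rate condition.
- **(C2)** \(Q(l\mid h+1)r(h+1,l)\le Q(l\mid h)r(h,l)\) for \(l\le L\).
- **(C3)** \(\sum_{k=j}^HP(h,k)\le\sum_{k=j}^HP(h+1,k)\) for \(j>h\).
- **(C4)** \([g(h)-g(h+1)]/g(h+1)\le\lambda(d_{h+1}-d_h)\) for \(g=v\) and for \(g=r(\cdot,l)\), \(l\le L\).

Conditions (C2)–(C4) are their (3)–(5), with equality permitted in (C2).

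From now on, fix \((P,\lambda,w,v,p)\). Also fix positive numbers \(\theta_h,\beta_h\), \(h<H\), that satisfy the compatibility condition
\[
\max\{\theta_h,\gamma_h\}\le\beta_h .
\]

**Definition 2.** The class \(\mathcal C(\theta,\beta)\) consists of all instances, with any \(s>0\), \(L\), \(r\), and \(Q\), such that for every \(h<H\),
\[
r(h+1,l)\ge\theta_h\,r(h,l)\quad\text{for all }l,\tag{3}
\]
\[
\Phi_{h+1}(\beta_hx)\le\beta_h\Phi_h(x)\quad\text{for all }x\ge0.\tag{4}
\]
The class is an *AM3R class* if each of its instances has an optimal AM3R policy.

Condition (3) says that a liver retains at least the fraction \(\theta_h\) of its value when health worsens by one state. Condition (4) says that the reward at an opportunity grows by at most the factor \(\beta_h\) in increasing convex order. It does not restrict the frequency \(p\).

For example, (4) holds if \(r(h+1,l)\le\beta_hr(h,l)\) and the type distribution is unchanged, or stochastically worse, in sicker states. With \(\beta\equiv1\) and rewards nonincreasing in \(h\), it also follows from (C2).

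Let
\[
K_\beta=\{X\in\mathbb R^H_+:X(h+1)\le\beta_hX(h)\text{ for all }h<H\}.
\]
For \(m=1,\dots,H\), let \(\mathcal P_m\) be the polyhedron of all \((X,B,C,s)\in\mathbb R^{3H+1}\) satisfying
\[
\begin{gathered}
s\ge0,\qquad X\in K_\beta,\qquad X\ge B,\qquad C=w+AX+NB,\\
B(h)=C(h)\ge sv(h)\ \ (h\le m),\qquad B(h)=sv(h)\ge C(h)\ \ (h>m).
\end{gathered}\tag{5}
\]
Here \(X\) represents the value of an offer opportunity, and \(m\) is the last state in which the patient waits when she has no offer. On these polyhedra \(C\ge w>0\). Define the *critical retention ratios*
\[
\theta_h^*=\sup\left\{\frac{C(h+1)}{C(h)}:(X,B,C,s)\in\mathcal P_m\text{ for some }m>h\right\},\tag{6}
\]
with the convention that every \(\theta_h^*=\infty\) if \(\mathcal P_H\) is empty. These numbers do not depend on \(L\), \(r\), \(Q\), or \(\theta\).

The following is our main result.

**Theorem 1.** *\(\mathcal C(\theta,\beta)\) is an AM3R class if and only if both of the following hold:*

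*(i) \(\theta_h\ge\theta_h^*\) for every \(h<H\).*

*(ii) For \(h<m\), no point of \(\mathcal P_m\) has \(C(h)=sv(h)\) and \(C(h+1)>sv(h+1)\).*

*If \(\theta\le\gamma\), then (i) alone is necessary and sufficient. If either condition fails, there is a counterexample in which all cadaveric reward vectors are proportional and every \(Q(\cdot\mid h)\) has full support.*

The case \(\theta\le\gamma\) applies one loss bound to both sources of organs, as (C4) does. In that case \(\theta^*_h\) is the best possible bound in each coordinate.

To test (i), check that \(\mathcal P_H\) is nonempty and minimize \(\theta_hC(h)-C(h+1)\) over \(\mathcal P_m\) for each \(h<m\). To test (ii), maximize \(C(h+1)-sv(h+1)\) over the face \(C(h)=sv(h)\). Thus \(H(H-1)+1\) linear programs, each with \(O(H)\) variables and constraints, settle the question for the whole class.

We next give conditions that compare adjacent rows of the data. Put \(\psi(1)=1\) and \(\psi(h+1)=\beta_h\psi(h)\).

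**Theorem 2.** *Let \(\theta\le\gamma\). Suppose that for each \(h<H\) there are \(u_h>0\), \(\kappa_h>0\), and \(t_h\ge0\) such that, for all \(j\le H\),*
\[
w(h+1)\le u_hw(h),\tag{7}
\]
\[
\sum_{k\le j}[u_hA(h,k)-A(h+1,k)]\psi(k)\ge t_h\psi(h)\mathbf 1_{\{j\ge h\}},\tag{8}
\]
\[
\sum_{k\le j}[u_hN(h,k)-N(h+1,k)]v(k)\ge(u_h-t_h-\kappa_h\theta_h)v(h)\mathbf 1_{\{j\ge h\}}+(\kappa_h-1)v(h+1)\mathbf 1_{\{j>h\}}.\tag{9}
\]
*Then \(\mathcal C(\theta,\beta)\) is an AM3R class.*

The multiplier \(u_h\) plays a role similar to the scale factors in Krishnamurthy (2022). Our first corollary specializes the results to the AMSR setting.

**Corollary 1.** *Let \(p\equiv1\), \(\beta\equiv1\), and \(\theta\le\gamma\).*

*(a) The class is an AM3R class if, for each \(h<H\), some \(u_h\ge\theta_h\) satisfies (7) and*
\[
\lambda[u_hF_h(j)-F_{h+1}(j)]\ge(u_h-\theta_h)\mathbf 1_{\{j\ge h\}}\quad\text{for all }j.\tag{10}
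\]

*(b) If \(w\) is nonincreasing and (C1) and (C3) hold, it suffices that \(\theta_h\ge1-\lambda(d_{h+1}-d_h)\) for all \(h<H\). In particular, Theorem 3 of AMSR follows.*

*(c) If \(0<\lambda<1\) and all \(d_h<1\), then \(\theta^*_h\ge(1-d_{h+1})/(1-d_h)\). Equality holds if \(w(h)/(1-d_h)\) and every \(F_h(j)/(1-d_h)\) are nonincreasing in \(h\).*

The living donor is never used when \(sv<w\). Hence part (b) also contains Theorem 5 of Ren et al. (2022) in the case of positive rewards, one mismatch level, and no graft failure.

Part (c) explains why we separate the frequency of offers from their quality. A class with \(p\equiv1\) includes instances with an offer in every period, so it tolerates very little loss of reward when periods are short. The next corollary uses the actual frequencies.

**Corollary 2.** *Suppose that there is a vector \(c>0\) such that, for each \(h<H\), none of*
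\[
\frac{w(i)}{c(i)},\qquad
\frac{\sum_{k\le j}A(i,k)\psi(k)}{c(i)}\ \ (\text{all }j),\qquad
\frac{\sum_{k\le j}N(i,k)v(k)-v(i)\mathbf 1_{\{i\le j\}}}{c(i)}\ \ (j\ne h)
\]
*increases from \(i=h\) to \(i=h+1\). Then \(\mathcal C(\gamma,\beta)\) is an AM3R class.*

The vector \(c\) gives each health state its own unit of time. Offers may become much more frequent per day, provided that the comparisons hold in these units.

When health changes by at most one state per period, linear programming can be avoided without losing necessity.

**Theorem 3.** *Suppose that \(P(h,k)=0\) for \(|h-k|>1\), and put \(c=v-Nv\). Assume that \(\lambda P\psi<\psi\), that \(c>0\), that \(w/c\) is nonincreasing, and that \(0<(A\psi)(h)\le2A(h,h)\psi(h)\) for all \(h\). For \(m=2,\dots,H\), let \(\sigma_m\in\mathbb R^m\) be the unique solution of*
\[
c(h)\sigma_m(h)+\sum_{k\le m}N(h,k)v(k)[\sigma_m(h)-\sigma_m(k)]=(A\psi)(h),\qquad h\le m.\tag{11}
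\]
*Then \(\mathcal C(\gamma,\beta)\) is an AM3R class if and only if every \(\sigma_m\) is nonincreasing. In particular, it suffices that \(A\psi/c\) is nonincreasing, and this is also necessary when \(H=2\).*

When \(\beta=\gamma\), the last condition says that \(Av/(v-\lambda Pv)\) is nonincreasing. The numerator measures the flow of offers, and the denominator is the transplant value lost by one period of delay. Under the assumptions of Theorem 3, priority therefore preserves the AM3R structure whenever offers grow no faster than the cost of delay.

## 4. Numerical Examples

The examples are illustrative and are not estimated from clinical data.

**Example 1 (all four AMSR conditions fail).** Let the period length be \(\varepsilon\). Take \(H=3\), \(\lambda=1\), \(w\equiv\varepsilon\), \(v=(10,9,8)\), and \(\theta=\beta=\gamma\), so that \(\psi=v/10\). Let \(p(h,k)=\varepsilon\mu_k\) with \(\mu=(1,4,16)\), and let
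\[
P=I+\varepsilon G,\qquad
G=\begin{pmatrix}-0.4&0.2&0.2\\0.1&-2.2&0.1\\0.2&0&-12.2\end{pmatrix}.
\]

Apply Corollary 2 with \(c=\mu\). The first expression decreases. The second equals \(\varepsilon\psi(i)\mathbf 1_{\{i\le j\}}+O(\varepsilon^2)\), which settles its comparisons with \(j\ge h\). For \(j\ge i\), the third equals \(-\varepsilon b_i(j)+O(\varepsilon^2)\), where
\[
b_1(2)=12.2<b_2(2)=13.7,\qquad b_1(3)=10.6<b_2(3)=13.5<b_3(3)=13.975.
\]
The remaining comparisons have \(h=2\) and \(j=1\), and both reduce exactly to \(0.1/4\ge0.2/16\). Thus \(\mathcal C(\gamma,\gamma)\) is an AM3R class for all sufficiently small \(\varepsilon\).

One member has \(s=1\) and two liver types with rewards \(2v\) and \(1.2v\), drawn at each opportunity with probabilities \(1/4\) and \(3/4\). Written in the AMSR form, this instance violates every condition:

- (C1) fails because \(P(3,1)>P(2,1)\).
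- (C2) fails because offer probabilities quadruple at each step.
- (C3) fails because \(P(1,3)>P(2,3)\).
- (C4) would require \(1/9\le2\varepsilon\), and so fails by an unbounded factor as \(\varepsilon\to0\).

For small \(\varepsilon\), the solution of (2) is \(B=(188/13+O(\varepsilon),9,8)\). In state 1 the patient accepts the better liver and otherwise waits. In states 2 and 3 she accepts either liver and otherwise uses her donor. All three regions occur.

**Example 2 (an explicit boundary).** In Theorem 3 let \(H=3\), \(f=A\psi/c\), and \(n_{hk}=N(h,k)v(k)/c(h)\). Subtracting adjacent equations in (11) shows that the class is an AM3R class exactly when
\[
f(1)\ge f(2)\qquad\text{and}\qquad f(3)-f(2)\le\frac{n_{21}}{1+n_{12}+n_{21}}\,[f(1)-f(2)].
\]
The possibility of recovery thus allows the sickest state more priority than monotonicity of \(f\) would permit.

**Example 3 (the timing of offers).** Suppose, contrary to §2, that the AMSR offer matrix conditions on the previous health state. Take \(\lambda=1\), \(w=(15,15,1)\), and \(sv\equiv1\). Let the rows of \(P\) be \((0.1,0,0.9)\), \((0,0,0.9)\), and \((0,0,0.9)\). Let one liver type have rewards \((110,100,100)\) and offer probabilities \((0.9,0.98,0)\).

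Conditions (C1)–(C4) hold, with (C2) strict. However, \(C(3)=10\), \(C(2)=103.38>100\), and \(C(1)=106.8/0.99<110\). The liver must be accepted in state 1 and declined in favor of waiting in state 2, so no optimal policy is AM3R.

## 5. Conclusions and Future Work

We have characterized the classes \(\mathcal C(\theta,\beta)\) on which an optimal AM3R policy is guaranteed. The characterization strictly contains the AMSR theorem and accommodates medical priority and short decision periods.

We have not tested the criterion on the clinical data of AMSR, so we do not claim that it accounts for their 240 instances. That test is a natural next step. Exact conditions under graft failure, ambiguity, or risk sensitivity are also left for future work.

## Appendix. Proofs of the Results

**Preliminaries.** Let \(\omega=(I-\lambda P)^{-1}\mathbf 1\). Then \(\lambda P\omega\le(1-1/\max_h\omega(h))\,\omega\), so \(\lambda P\) and \(N\) are contractions in the norm \(\max_h|x(h)|/\omega(h)\). Each \(\Phi_h\) is nondecreasing and 1-Lipschitz. Hence (2) has a unique solution, which is continuous in \(Q\).

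For \(X\ge0\) and \(s\ge0\), let \(B(X,s)\) be the unique solution of
\[
B=\max\{sv,\;w+AX+NB\}.\tag{12}
\]
Put \(C(X,s)=w+AX+NB(X,s)\) and \(W(X,s)=\{h:C(X,s)(h)>sv(h)\}\). The right side of (12) is a monotone contraction in \(B\). Therefore \(B(X,s)\) and \(C(X,s)\) are continuous and nondecreasing in \((X,s)\), and every supersolution of (12) dominates \(B(X,s)\).

Call \((X,s)\) *admissible* if \(X\in K_\beta\) and \(X\ge B(X,s)\). Lowering \(s\) preserves admissibility. The points of \(\mathcal P_m\) correspond exactly to the admissible pairs with \(C(X,s)\ge sv\) on \(\{1,\dots,m\}\) and \(C(X,s)\le sv\) elsewhere. We use three facts.

**(F1)** If \(X=\Phi(B(X,s))\), then \(B(X,s)\) and \(C(X,s)\) solve (2).

**(F2)** If \(sv<w\), then \(W(X,s)\) contains every state and \(B(X,s)=C(X,s)=B(X,0)\). This holds because \(C\ge w\).

**(F3)** For \(t>1\), the vector \(tB(X,s)\) is a supersolution of (12) at \((tX,ts)\). Hence
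\[
B(tX,ts)\le tB(X,s),\qquad C(tX,ts)\le tC(X,s)-(t-1)w.\tag{13}
\]
In particular, multiplying an admissible pair by \(t>1\) preserves admissibility. Also \(C(X,ts)\le C(tX,ts)<tC(X,s)\), so \(C(X,s)(h)/s\) is strictly decreasing in \(s>0\). With (F2), this gives numbers \(\tau_h\in(0,\infty]\), depending on \(X\), such that \(h\in W(X,s)\) if and only if \(s<\tau_h\).

The first lemma varies the stopping reward continuously, a device familiar from the retirement formulation of bandit problems (Whittle 1980).

**Lemma 1.** *Assume (i) and (ii) of Theorem 1. Let \((X,s)\) be admissible with \(s>0\), and let \(B,C,W\) be the associated quantities. Then \(B\in K_\beta\), and*
\[
h+1\in W\ \Longrightarrow\ h\in W\ \text{ and }\ C(h+1)\le\theta_hC(h).\tag{14}
\]

*Proof.* Every \((X,t)\) with \(0<t\le s\) is admissible. The set \(W(X,t)=\{h:t<\tau_h\}\) contains all states for small \(t\), and it is a decreasing, right-continuous step function of \(t\).

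Suppose that it fails to be an initial segment for some \(t\le s\), and take the least such \(t\). Immediately to the left of \(t\), it equals some \(\{1,\dots,m\}\). By continuity, \((X,t)\) gives a point of \(\mathcal P_m\). There is an \(h<m\) with \(h\notin W(X,t)\) and \(h+1\in W(X,t)\). At this point \(C(h)=tv(h)\) and \(C(h+1)>tv(h+1)\), contradicting (ii).

Thus \(W\) is an initial segment. If \(h+1\in W\), then \((X,s)\) gives a point of \(\mathcal P_m\) with \(m>h\), and (i) yields (14). In this case \(B(h+1)\le\theta_hB(h)\). If \(h+1\notin W\), then \(B(h+1)=sv(h+1)\le\gamma_hB(h)\). Since \(\theta_h,\gamma_h\le\beta_h\), we obtain \(B\in K_\beta\). ∎

**Proof of Theorem 1.**

*Sufficiency.* Assume (i) and (ii), and fix an instance in the class. By (i), \(\mathcal P_H\) is nonempty. Let \(Z\) be the first component of one of its points, so that \(Z\in K_\beta\) and \(Z\ge B(Z,0)\ge w>0\). Choose \(M>1\) with \((s/M)v<w\) and \(MZ\ge r(\cdot,1)\). By (F2), \((Z,s/M)\) is admissible, and by (F3), so is \((MZ,s)\). Define
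\[
X_0=MZ,\qquad X_{n+1}=\Phi(B(X_n,s)).
\]
We have \(X_1\le\Phi(X_0)=X_0\). The recursion is monotone, so \(X_n\) is nonincreasing in \(n\).

Suppose that \((X_n,s)\) is admissible, and put \(B_n=B(X_n,s)\). Lemma 1 and (4) give
\[
X_{n+1}(h+1)\le\Phi_{h+1}(\beta_hB_n(h))\le\beta_hX_{n+1}(h).
\]
Moreover, \(X_{n+1}\ge B_n\ge B(X_{n+1},s)\). By induction, every \((X_n,s)\) is admissible. By continuity, the limit \(X\) gives an admissible pair and satisfies \(X=\Phi(B(X,s))\). Fact (F1) and Lemma 1 now show that the solution of (2) satisfies (14).

Consider the policy that waits when \(C(h)>\max\{r(h,l),sv(h)\}\). Otherwise it takes the cadaveric liver if \(r(h,l)\ge sv(h)\), and uses the living donor if not. This policy is optimal by (1).

If it waits at \((h+1,l)\), then (14) and (3) give \(C(h)>sv(h)\) and
\[
\theta_hC(h)\ge C(h+1)>r(h+1,l)\ge\theta_hr(h,l).
\]
It therefore waits at \((h,l)\). For fixed \(h\), it accepts exactly the types with \(r(h,l)\ge B(h)\), which form an initial segment. For all other types it waits if \(C(h)>sv(h)\), and uses the donor otherwise. The policy is AM3R.

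*Necessity.* We first show that every admissible \((X,s)\) with \(s>0\) arises from an instance in the class. Put \(\varphi(1)=1\) and \(\varphi(h+1)=\theta_h\varphi(h)\). For each state \(k\), create a liver type with reward vector \([X(k)/\varphi(k)]\varphi\), and let \(Q(\cdot\mid k)\) put all its mass on that type. The reward vectors are proportional, so the types can be labeled in nonincreasing order of reward.

Condition (3) holds with equality. Since \(\Phi_k(x)=\max\{X(k),x\}\) and \(X\in K_\beta\), condition (4) holds. Finally, \(X\ge B(X,s)\) gives \(\Phi(B(X,s))=X\). By (F1), the value of waiting in this instance is \(C(X,s)\).

Suppose that (ii) fails at a point \((X,B,C,s)\). Then \(s>0\), because \(sv(h)=C(h)>0\). For \(t>1\) close to one, (13) and continuity give
\[
C(tX,ts)(h)<ts\,v(h),\qquad C(tX,ts)(h+1)>ts\,v(h+1).
\]
In the instance that realizes \((tX,ts)\), waiting is strictly suboptimal at \((h,L+1)\) and uniquely optimal at \((h+1,L+1)\). No optimal policy is AM3R.

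Suppose next that (i) fails. We claim that some instance in the class has, for some \(h\),
\[
C(h+1)>\max\{\theta_hC(h),\,sv(h+1)\}.\tag{15}
\]
There are two cases.

*Case 1: \(\mathcal P_H\) is nonempty.* Some point of some \(\mathcal P_m\), \(m>h\), has \(C(h+1)>\theta_hC(h)\). If its \(s\) is zero, replace it by a small positive number and use (F2). If its \(s\) is positive, lower it slightly and use (F3) and continuity. Either way we obtain an admissible pair satisfying (15), which we realize as above.

*Case 2: \(\mathcal P_H\) is empty.* Let \(z=(I-\lambda P)^{-1}w\). Then \(z\notin K_\beta\), since otherwise \((z,z,z,0)\in\mathcal P_H\). Hence \(z(h+1)>\beta_hz(h)\ge\theta_hz(h)\) for some \(h\). Take one liver type with reward \(\varphi\), let \(Q(L+1\mid\cdot)\equiv1\), and choose \(sv<w\). This instance is in the class and has \(C=z\), so it satisfies (15).

Given (15), add a liver type with reward \(q\varphi\) and offer probability zero, where
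\[
C(h)<q\varphi(h)<C(h+1)/\theta_h.
\]
The instance stays in the class and \(C\) is unchanged. For the new type, waiting is strictly suboptimal in state \(h\) and uniquely optimal in state \(h+1\). Again no optimal policy is AM3R.

In all these counterexamples, every type satisfies \(r(k+1,l)=\theta_kr(k,l)\le\beta_kr(k,l)\). The uniform distribution on \(\{1,\dots,L+1\}\), used in every state, therefore satisfies (4). Mixing \(Q\) with a small multiple of this distribution preserves (4), and by continuity it preserves the strict inequalities. This gives full support.

Finally, let \(\theta\le\gamma\) and assume (i). At a point of \(\mathcal P_m\) with \(h<m\) and \(C(h)=sv(h)\), we have \(C(h+1)\le\theta_hsv(h)\le sv(h+1)\). Thus (ii) holds. ∎

**Proof of Theorem 2.** The cone \(K_\beta\) is generated by the vectors \(\psi\mathbf 1_{\{\cdot\le j\}}\). The analogous cone \(K_\gamma\subseteq K_\beta\) is generated by the vectors \(v\mathbf 1_{\{\cdot\le j\}}\). Thus (8) and (9) imply, for \(X\in K_\beta\) and \(Y\in K_\gamma\),
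\[
u_h(AX)(h)-(AX)(h+1)\ge t_hX(h),
\]
\[
u_h(NY)(h)-(NY)(h+1)\ge(u_h-t_h-\kappa_h\theta_h)Y(h)+(\kappa_h-1)Y(h+1).
\]
Suppose also that \(X\ge Y\), and put \(D=w+AX+NY-Y\). Adding these inequalities and using (7) gives
\[
u_hD(h)-D(h+1)\ge\kappa_h[Y(h+1)-\theta_hY(h)].\tag{16}
\]

We now rescale time state by state, in the spirit of uniformization (Serfozo 1979). Choose \(a_h\in(0,1]\) with \(u_ha_{h+1}=\gamma_ha_h\) and \(\kappa_ha_{h+1}\le1\). This is possible by taking \(a_1\) small. Put \(Y'(h)=Y(h)+a_hD(h)\). Then \(Y'\) is nonnegative and is nondecreasing in \((X,Y)\). By (16) and \(\theta\le\gamma\),
\[
\gamma_hY'(h)-Y'(h+1)\ge(1-\kappa_ha_{h+1})[\gamma_hY(h)-Y(h+1)]\ge0.
\]
Hence \(Y'\in K_\gamma\). We use this twice.

First iterate \(Y\mapsto Y'\) from zero, with \(X=Y\) at each step. This monotone map has the unique fixed point \(z=(I-\lambda P)^{-1}w\), so the iterates increase to \(z\). Therefore \(z\in K_\gamma\), and \((z,z,z,0)\in\mathcal P_H\).

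Next fix \((X,B,C,s)\in\mathcal P_m\), and iterate \(Y\mapsto\max\{sv,Y'\}\) from zero with this \(X\). Since all \(a_h>0\), the fixed points of this monotone map are exactly the solutions of (12). The iterates therefore increase to \(B\) and remain below \(X\). They stay in \(K_\gamma\), because that cone contains \(sv\) and is closed under maxima. Hence \(B\in K_\gamma\).

For \(h<m\), apply (16) with \(Y=B\). Then \(D(h)=D(h+1)=0\), so \(C(h+1)\le\theta_hC(h)\). This proves (i), and Theorem 1 applies. ∎

**Proof of Corollary 1.** Here \(A=\lambda P\), \(N=0\), and \(\psi=\mathbf 1\).

(a) Take \(\kappa_h=1\) and \(t_h=u_h-\theta_h\) in Theorem 2. Both sides of (9) vanish, and (8) becomes (10).

(b) Put \(\Delta_h=d_{h+1}-d_h\) and take \(u_h=1\). For \(j<h\), (10) follows from (C1). For \(j\ge h\), (C3) gives
\[
F_h(j)-F_{h+1}(j)=\Delta_h+\sum_{k=j+1}^H[P(h+1,k)-P(h,k)]\ge\Delta_h.
\]
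So (10) holds when \(\theta_h\ge1-\lambda\Delta_h\).

Now take an instance that satisfies the AMSR hypotheses. Let \(\theta_h\) be the least ratio \(g(h+1)/g(h)\) among the vectors \(g\) in (C4). Then (3) holds, \(0<\theta_h\le\gamma_h\le1\), and \(\theta_h\ge(1+\lambda\Delta_h)^{-1}\ge1-\lambda\Delta_h\). Furthermore,
\[
\Phi_h(x)=x+\sum_{l\le L}Q(l\mid h)r(h,l)\left(1-\frac{x}{r(h,l)}\right)^+ .
\]
Each summand is nonincreasing in \(h\), by (C2) and the monotonicity of \(r\). Thus (4) holds with \(\beta\equiv1\), and the instance belongs to an AM3R class.

(c) For large \(M\), the pair \((M\mathbf 1,0)\) gives a point of \(\mathcal P_H\) with \(C(h)=w(h)+\lambda M(1-d_h)\). Letting \(M\to\infty\) proves the lower bound. Under the additional assumptions, \((w+\lambda PX)(h)/(1-d_h)\) is nonincreasing for every \(X\in K_\beta\), because \(X\) is a nonnegative combination of the vectors \(\mathbf 1_{\{\cdot\le j\}}\). This proves the upper bound. ∎

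**Proof of Corollary 2.** Apply Theorem 2 with \(\theta=\gamma\), \(u_h=c(h+1)/c(h)\), and \(t_h=0\). The first two comparisons are (7) and (8). The right side of (9) is zero for \(j<h\) and equals \(u_hv(h)-v(h+1)\) for \(j>h\). So for \(j\ne h\), (9) is the third comparison. For \(j=h\), (9) holds once \(\kappa_h\) is large. ∎

For Theorem 3, put \(n_{hk}=N(h,k)v(k)/c(h)\), and define an operator on \(\mathbb R^m\) by
\[
(J_my)(h)=y(h)+\sum_{k\le m}n_{hk}[y(h)-y(k)].
\]
Its matrix is strictly diagonally dominant, hence invertible, and \(J_m\mathbf 1=\mathbf 1\). Evaluating at a minimum of \(y\) shows that \(J_my>0\) implies \(y>0\). With vectors restricted to \(\{1,\dots,m\}\), equation (11) reads \(J_m\sigma_m=A\psi/c\).

The next lemma is a form of the classical variation-diminishing property (Karlin 1968). We include a direct proof.

**Lemma 2.** *Under the assumptions of Theorem 3, if \(f_2>0\) and \(f_1/f_2\) is nonincreasing, then \(J_m^{-1}f_1/J_m^{-1}f_2\) is nonincreasing. In particular, \(J_m^{-1}\) preserves nonincreasing vectors.*

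*Proof.* Put \(y=J_m^{-1}f_2>0\) and \(x=J_m^{-1}f_1/y\). Then
\[
f_2(h)x(h)+\sum_{k\le m}n_{hk}y(k)[x(h)-x(k)]=f_1(h),
\]
and only \(k=h\pm1\) contribute to the sum. If \(x\) increases somewhere, take a maximal interval \(\{i,\dots,j\}\), \(i<j\), on which it increases strictly. The sum is nonpositive at \(i\) and nonnegative at \(j\). Hence
\[
x(i)\ge f_1(i)/f_2(i)\ge f_1(j)/f_2(j)\ge x(j),
\]
a contradiction. The last assertion is the case \(f_2=\mathbf 1\). ∎

**Proof of Theorem 3.** At a point of \(\mathcal P_m\), let \(y=C/v\) on \(\{1,\dots,m\}\). Using \(v=c+Nv\), we can rewrite the first \(m\) equations of \(C=w+AX+NB\) as
\[
J_my=\left(\frac wc-b\,e_m\right)+\frac{AX}{c}.\tag{17}
\]
Here \(e_m\) is the \(m\)th unit vector, \(b=n_{m,m+1}[y(m)-s]\ge0\) if \(m<H\), and \(b=0\) if \(m=H\). Also, because \(\lambda P\psi<\psi\), all large \(M\) satisfy
\[
w+\lambda P(M\psi)\le M\psi.\tag{18}
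\]

*Sufficiency.* By (18), \((M\psi,0)\) is admissible, so \(\mathcal P_H\) is nonempty.

Consider the distributions \(\pi_h(k)=A(h,k)\psi(k)/(A\psi)(h)\). Each is supported on \(\{h-1,h,h+1\}\) and has mass at least \(1/2\) at \(h\). They are therefore stochastically increasing in \(h\). For \(X\in K_\beta\), the vector \(X/\psi\) is nonnegative and nonincreasing, so the same is true of \(AX/A\psi\).

By Lemma 2, \(J_m^{-1}(AX/c)\) is the product of \(\sigma_m>0\) and a nonnegative nonincreasing vector. If \(\sigma_m\) is nonincreasing, so is this product. The vector \(w/c-be_m\) is nonincreasing, and hence so is its image under \(J_m^{-1}\). By (17), \(y\) is nonincreasing. This is condition (i) with \(\theta=\gamma\), and Theorem 1 applies.

*Necessity.* Suppose that the class is an AM3R class. Then (i), (ii), and Lemma 1 hold. Take \(X=M\psi\) satisfying (18), and put \(\bar s=X(1)/v(1)\). Since \(\gamma\le\beta\), we have \(\bar sv\le X\). Thus \(X\) is a supersolution of (12), and \((X,\bar s)\) is admissible. Moreover, \(C(X,\bar s)(1)\le X(1)=\bar sv(1)\). By Lemma 1, \(W(X,\bar s)\) is empty, so \(\tau_m\le\bar s\) for every \(m\).

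Fix \(m\) and take \(s=\tau_m\). For \(0<t<s\), Lemma 1 gives \(\{1,\dots,m\}\subseteq W(X,t)\). At \(s\), the same lemma shows that no state \(h\ge m\) belongs to \(W(X,s)\). By continuity, \((X,s)\) gives a point of \(\mathcal P_m\) with \(y(m)=s\). Then \(b=0\), and (17) becomes
\[
y=J_m^{-1}(w/c)+M\sigma_m.
\]
This vector is nonincreasing by (i). Dividing by \(M\) and letting \(M\to\infty\) shows that \(\sigma_m\) is nonincreasing.

Finally, if \(f=A\psi/c\) is nonincreasing, then so is every \(\sigma_m\), by Lemma 2. For \(H=2\), the converse follows from
\[
(1+n_{12}+n_{21})[\sigma_2(1)-\sigma_2(2)]=f(1)-f(2).\qquad∎
\]
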